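# Optimal Estimation of Tall Transfer Functions Close to Non-Fundamentalness in Approximate Dynamic Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structural analysis with approximate dynamic factor models (aDFMs) rests on the fact that tall transfer functions are generically zero-less, so that the common shocks are fundamental. Genericity does not say how many series $N$ and periods $T$ are needed to exploit this. We answer this question in terms of the norm $\kappa$ of the causal inverse of the transfer function.

The optimal rate for estimating the impulse responses is $T^{-1/2}+\kappa\,(N^{-1}+(NT)^{-1/2})$. The lower bound holds at every system in the model set. The rate is attained, without knowledge of $\kappa$, by a subspace algorithm that replaces the projection onto the past by a constrained two-sided regression.

Canonical variate analysis (CVA) and autoregressions on principal components, in contrast, have an error of order at least $\min(1,\kappa^2/N)$. For $N\asymp T$ and $\kappa\asymp\sqrt T$ they are inconsistent, while the new estimator is $\sqrt T$-consistent. We also find the optimal rate for arbitrarily weak static factors when $T=O(N)$.

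*Keywords:* approximate DFMs, subspace algorithms, tall transfer functions, fundamentalness, minimax rates

## 1. Introduction

Approximate dynamic factor models describe $N$ time series, observed for $t=1,\dots,T$, by a few common shocks. We use the model of Bauer (n.d.),

$$y_t^N=\Lambda_NF_t+\xi_t^N,\qquad F_t=b(L)u_t,\qquad b(z)=D+zC(I-zA)^{-1}B. \tag{1}$$

Here $F_t\in\mathbb R^r$ contains the static factors, $u_t\in\mathbb R^q$ the shocks and $\xi_t^N$ the weakly correlated idiosyncratic terms. $L$ is the backward shift.

Second moments determine the responses to $u_t$, up to a constant rotation, if $u_t$ is fundamental, that is, if $b(z)$ has no zeros in the open unit disc. For $r=q$ this is a substantive restriction. For $r>q$ it holds generically (Anderson and Deistler, 2008). This is a principal argument for using factor models in structural macroeconomics (Forni et al., 2009; Lippi, Deistler and Anderson, 2023; Forni et al., 2025).

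The usual estimators project the principal components onto their own past. This is done by a vector autoregression (VAR; see Forni and Lippi, 2023) or by CVA (Larimore, 1983). For CVA, Bauer (n.d.) obtains the order $\sqrt{\log\log T/T}$ when $T/N^2\to0$.

These results keep $b$ fixed, and so do not distinguish a system far from non-fundamentalness from one close to it. The second case arises when all variables respond in nearly the same delayed way, as they may after a news shock. We measure the closeness by a number $\kappa$, the norm of the causal inverse, and put

$$\tau=\frac1N+\frac1{\sqrt{NT}} .$$

The main contribution is to show that the optimal rate equals $T^{-1/2}+\kappa\tau$, to give a subspace algorithm that attains it, and to show that projections onto the past do not attain it. For $N\asymp T$ and logarithmic lag lengths in CVA or the VAR, the results are as follows.

| | $\sqrt T$-consistency | consistency |
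|---|---|---|
| CVA, VAR (Theorem 1) | lost for $\kappa\gg T^{1/4}$, up to logarithms | lost for $\kappa\gtrsim T^{1/2}$ |
| two-sided algorithm (Theorem 2) | holds for $\kappa=O(T^{1/2})$ | holds for $\kappa=o(T)$ |
| any estimator (Theorem 3) | lost for $\kappa\gg T^{1/2}$ | lost for $\kappa\gtrsim T$ |

Thus there is a wide range in which the shocks cannot be recovered in real time even with known parameters, and yet their effects can be learned from second moments.

Several ingredients have precedents. Chahrour and Jurado (2022) stress that non-invertible shocks may be recoverable from leads and lags. Forni, Gambetti and Sala (2019) measure non-invertibility by the error in predicting a shock from present and past data. Gersing (2024) proves one-sided recoverability for $N=\infty$ under a uniform minimum-phase condition.

In blind channel identification, subspace methods (Moulines et al., 1995) and least squares smoothing (Tong and Zhao, 1999) exploit the exact singularity of sample moments of a tall finite moving average, as we do. Nearly common zeros are a known difficulty there (Naylor, Lin and Khong, 2008), and Cramér–Rao bounds exist for fixed channels (de Carvalho and Slock, 2017). We know of no matching upper and lower bounds for aDFMs that account for the distance from non-fundamentalness.

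Section 2 states the assumptions and section 3 defines $\kappa$. Section 4 treats CVA. Section 5 presents the new algorithm and the main results. Weak static factors are examined in section 6 and the user's choices in section 7. Section 8 concludes. All proofs are in the appendices.

## 2. Model set

We work with the scaled observations

$$Y_t=y_t^N/\sqrt N=k(L)u_t+\eta_t,\qquad k(z)=\Lambda_Nb(z)/\sqrt N=\sum_{j\ge0}k_jz^j,\qquad \eta_t=\xi_t^N/\sqrt N .$$

The function $k$ does not depend on the basis chosen for $F_t$. The integers $n,q\ge1$ and the constants $M<\infty$, $0<\rho<1$ are fixed. Otherwise the model may vary with $N$ and $T$, and all bounds are uniform over the model set. By $\|\cdot\|$ we denote the Euclidean, spectral or $\ell^2$ norm.

**Assumption 1 (transfer function).** *$k$ is real rational of McMillan degree at most $n$. It is analytic with $\|k(z)\|\le M$ on $|z|\le1/\rho$, satisfies $\sigma_{\min}(k(z))\ge1/M$ for $|z|=1$, and has rank $q$ for $|z|<1$.*

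No lower bound on $\sigma_{\min}(k(z))$ is imposed inside the disc. Zeros and poles on the unit circle are excluded.

**Assumption 2 (noise).** *$(u_t)$ is a stationary martingale difference sequence with conditional variance $I_q$ and $\mathbb E\|u_t\|^4\le M$. Further $\xi_t^N=\sum_{j\ge0}\Psi_jv_{t-j}$ with $\Psi_j\in\mathbb R^{N\times N}$ and $\|\Psi_j\|\le M\rho^j$. The entries $v_{i,t}$ are independent of each other and of $(u_t)$, with mean zero, variance one and fourth moment at most $M$.*

**Assumption 3 (strong static factors).** *All non-zero eigenvalues of $\sum_jk_jk_j'$ are at least $M^{-2}$.*

The *standard Gaussian model* for $k$ is the one in which all entries of $u_t$ and $\xi_t^N$, $t\in\mathbb Z$, are independent standard normal.

For a fixed horizon $f$ the loss is

$$d_f(\hat k,k)=\min_{Q'Q=I_q}\Big(\sum_{j=0}^{f-1}\|\hat k_jQ-k_j\|_F^2\Big)^{1/2}.$$

This is the root mean square error of the impulse responses over the $N$ series. The rotation $Q$ is left to economic restrictions, as in any structural VAR.

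## 3. Left inverses of tall transfer functions

Let $h=(h_j)_{j\ge1}\in\ell^2$, where $h_j\in\mathbb R^q$ is read as a shock at time $-j$. The resulting common component at time $-j$ is

$$(\mathcal T_kh)_j=\sum_{i\ge0}k_ih_{j+i},\qquad j\ge1 .$$

We define

$$\kappa=\kappa(k)=\sup_{h\ne0}\frac{\|h\|}{\|\mathcal T_kh\|}. \tag{2}$$

So $1/\kappa$ is the smallest trace that past shocks of unit size can leave in the past of the common component.

Clearly $\kappa\ge1/M$. For causal $\ell$ we have $\mathcal T_{\ell k}=\mathcal T_\ell\mathcal T_k$. Hence $\kappa\le\sup_{|z|=1}\|\ell(z)\|$ for every stable causal left inverse $\ell$. Under Assumption 1 the Smith–McMillan form provides such an inverse, so $\kappa<\infty$. Taking $h_j=z_0^jx$ shows that $\kappa\ge1/\sigma_{\min}(k(z_0))$ for $|z_0|<1$.

For $r=q$ the maximum principle gives $\kappa\le M$. Large values of $\kappa$ are therefore specific to tall systems.

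**Example 1.** Let $\Lambda_N'\Lambda_N=NI_2$, $0<\epsilon\le1$ and

$$b(z)=\begin{pmatrix}1-2z\\ z(1-2z)+\epsilon\end{pmatrix}.$$

Assumptions 1 and 3 hold with $n=2$, uniformly in $\epsilon$, and $b$ is zero-less. Since $b(1/2)=(0,\epsilon)'$ and $(-z,1)b(z)=\epsilon$, we get $1/\epsilon\le\kappa\le\sqrt2/\epsilon$.

While causal left inverses have size at least $\kappa$, there always is a two-sided left inverse of bounded size (Lemma 3). This explains the results. A regression on the past compares the squared trace $\kappa^{-2}$ with the noise variance $1/N$. With leads available, the offending combination of past shocks can be computed accurately. Its covariance with the past of the data is of order $\kappa^{-1}$, and the idiosyncratic terms disturb such a covariance only by $\tau$.

## 4. Canonical variate analysis

Let $\hat U_r$ contain the $r$ leading orthonormal eigenvectors of $T^{-1}\sum_tY_tY_t'$. Let $\hat F_t=\hat H\hat U_r'Y_t$, where the basis change satisfies $\|\hat H\|,\|\hat H^{-1}\|\le M$. A *projection estimator* forms residuals

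$$\hat\varepsilon_t=\hat F_t-\hat\Phi\,(\hat F_{t-1}',\dots,\hat F_{t-p}')'$$

with an arbitrary data dependent matrix $\hat\Phi$. It takes $\hat D\hat D'$ as the best rank $q$ approximation of $\hat\Omega=(T-p)^{-1}\sum_{t>p}\hat\varepsilon_t\hat\varepsilon_t'$ and sets $\hat k_0=\hat U_r\hat H^{-1}\hat D$.

This class contains VAR estimators, with or without shrinkage. It also contains the CVA estimator of Bauer (n.d.), for all weights, system orders and regularizations.

**Theorem 1.** *Let $k$ satisfy Assumption 1, consider the standard Gaussian model and put $\mu=\min(1,\kappa^2/N)$. There is $c>0$, depending only on $n,q,M,\rho$, such that:*

*(I) Every function $\hat u_t$ of $(y_s^N)_{s\le t}$ and the true parameters has $\mathbb E\|\hat u_t-u_t\|^2\ge c\mu$.*

*(II) Let in addition Assumption 3 and $\sigma_{\min}(k_0)\ge1/M$ hold. If $N=O(T)$ and $p^{3/2}T^{-1/2}=o(\mu)$, then every projection estimator satisfies $\mathbb P(d_1(\hat k,k)\ge c\mu)\to1$.*

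Example 1 meets the conditions on $k$. There CVA is inconsistent as soon as $\epsilon=O(N^{-1/2})$.

## 5. A two-sided subspace algorithm

CVA obtains forecast errors by subtracting a projection onto the past. We estimate them directly, as the best approximation of the future among two-sided filters that are almost orthogonal to the past.

Let $T_0=\lfloor T/2\rfloor$. Write $\langle a_t,b_t\rangle_0$ for the average of $a_tb_t'$ over $n<t\le T_0-n$, and $\langle a_t,b_t\rangle$ for the average over $T_0+4p<t\le T-3p$. Put $w_j=1+|j|$. Given integers $f,p$ and a constant $K\ge1$, the algorithm has four steps.

1. Let $\hat U$ contain the $n+q$ leading eigenvectors of $\langle Y_t,Y_t\rangle_0$. Let $\hat W$ be an orthonormal basis of the column space of $\hat G=[\langle Y_t,Y_{t-j}\rangle_0\hat U]_{|j|\le n}$. Set $\hat F_t=\hat W'Y_t$ and $\hat F_t^+=(\hat F_t',\dots,\hat F_{t+f-1}')'$.

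2. For a filter $a=(a_j)_{|j|\le3p}$ define
$$z_t(a)=\sum_ja_j'\hat F_{t+j},\qquad \|a\|_w^2=\sum_jw_j^2\|a_j\|^2,\qquad \mathcal V(a)^2=\sum_{j=1}^pw_j^{-2}\|\langle\hat F_{t-j},z_t(a)\rangle\|^2 .$$
Let $\mathcal A=\{a:\|a\|_w^2+\tau^{-2}\mathcal V(a)^2\le K^2\}$. For a vector $\gamma$ let $\hat a(\gamma)$ attain
$$\hat S(\gamma)=\max_{a\in\mathcal A}\ \big\{2\langle\gamma'\hat F_t^+,z_t(a)\rangle-\langle z_t(a),z_t(a)\rangle\big\}. \tag{3}$$

3. With unit vectors $\iota_i$, let $\hat\Sigma$ have the entries $[\hat S(\iota_i+\iota_l)-\hat S(\iota_i-\iota_l)]/4$. Partition it into blocks $\hat\Sigma_{ij}$, $0\le i,j<f$. Set $\hat\Pi_{ij}=\hat\Sigma_{ij}-\hat\Sigma_{i-1,j-1}$, where blocks with a negative index are zero.

4. Choose $\hat{\mathcal B}=(\hat\beta_0',\dots,\hat\beta_{f-1}')'$ with $q$ columns to minimize $\|\hat\Pi-\hat{\mathcal B}\hat{\mathcal B}'\|_F$. Return $\hat k_j=\hat W\hat\beta_j$.

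Problem (3) is least squares over an ellipsoid, that is, a ridge regression with one scalar multiplier to be found. Step 4 is an eigenvalue decomposition. Step 1 borrows the use of autocovariances from Lam and Yao (2012) and the use of weights from an initial subsample from Fan and Liao (2022). Bounding sample covariances at the noise level follows the idea of Candès and Tao (2007).

The algorithm also estimates the shocks. Let $\hat E_t$ have the entries $z_t(\hat a(\iota_i))$ and the blocks $\hat E_{t,j}$, $0\le j<f$. For $t$ and $t+1$ in the second window put

$$\hat u_t=\hat{\mathcal B}^\dagger\big(\hat E_{t,j}-\hat E_{t+1,j-1}\big)_{0\le j<f}.$$

**Theorem 2.** *Let Assumptions 1–3 hold and $f>n$. Let $N,T\to\infty$ with $p/\log N\to\infty$ and $p^3/T\to0$. For every $\alpha>0$ there are $K_\alpha$ and $\bar c$, depending only on $\alpha,n,q,M,\rho,f$, such that for $K\ge K_\alpha$ and all large $N,T$ the following holds with probability at least $1-\alpha$:*

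*(I)*
$$d_f(\hat k,k)\le\bar c\,\min\{1,\ T^{-1/2}+K^2\kappa\tau\}.$$

*(II) If $K^2\kappa\tau\le1/\bar c$, then for some orthogonal $Q$*
$$T^{-1}\sum_t\|\hat u_t-Qu_t\|^2\le\bar c\,(K^2\kappa\tau+p/T).$$

The next theorem shows that (I) is sharp at each individual system, in the sense that a single alternative already forces this rate.

**Theorem 3.** *Let $k$ satisfy Assumptions 1 and 3 and let $f>3n$. There are constants $c,\bar c,\tilde M,\tilde\rho$, depending only on $n,q,M,\rho$, with the following property.*

*For all $N,T$ there is a Gaussian model, with transfer function $\tilde k$, that satisfies Assumptions 1–3 with constants $(2n,\tilde M,\tilde\rho)$ and has $\kappa(\tilde k)\le\bar c\,\kappa(k)$. Under this model or under the standard Gaussian model for $k$, any given estimator has loss at least*

$$c\,\min\{1,\ T^{-1/2}+\kappa(k)\tau\}$$

*with probability at least $1/3$.*

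Apply Theorem 3 to Example 1, with $q-1$ white noise factors appended. Together with Theorem 2 this gives:

**Corollary 1.** *Let $n\ge4$, $f>\max(n,6)$ and $\log N=o(T^{1/3})$. Let $M$, $\rho<1$ and $\bar\kappa=\bar\kappa(N,T)$ be large enough. Over all models satisfying Assumptions 1–3 and $\kappa\le\bar\kappa$, the minimax rate in probability is $\min\{1,T^{-1/2}+\bar\kappa\tau\}$. Uniformly consistent estimation is possible if and only if*

$$\bar\kappa=o\big(\min\{N,\sqrt{NT}\}\big).$$

**Remark 1.** The term $\kappa/N$ reflects a lack of identification: the two models used to prove it generate exactly the same law of $(y_t^N)$. The term $\kappa/\sqrt{NT}$ remains even if the distribution of the idiosyncratic terms is known.

## 6. Weak static factors

Fundamentalness may be due to a static factor that violates Assumption 3. Consider

$$y_{i,t}=u_{t-1}+\epsilon g_iu_t+\xi_{i,t},\qquad \sum_ig_i=0,\qquad \sum_ig_i^2=N. \tag{4}$$

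The shock takes its main effect after one period, and on impact there is only a small heterogeneous reaction. Here $\kappa\asymp1/\epsilon$, and the second eigenvalue of the variance of the common component is $N\epsilon^2$. Weak factors are studied by Onatski (2012), and Gersing et al. (2023) argue that they are pervasive. The algorithm of section 5 handles them without change.

**Theorem 4.** *Drop Assumption 3.*

*(I) Under the remaining conditions of Theorem 2, with probability at least $1-\alpha$,*
$$d_f(\hat k,k)\le\bar c\,\min\big\{1,\ T^{-1/2}+K^2\kappa\tau(1+\kappa T^{-1/2})\big\}.$$

*(II) Under the remaining conditions of Corollary 1, and for large $N$, every estimator has loss at least*
$$c\,\min\Big\{1,\ T^{-1/2}+\bar\kappa\tau+\frac{\bar\kappa^2}{T\sqrt N}\Big\}$$
*with probability at least $1/3$ in some model with $\kappa\le\bar\kappa$.*

The two bounds agree if $T=O(N)$ or $\bar\kappa=O(\sqrt T)$. For $T=O(N)$, uniformly consistent estimation is possible if and only if $\bar\kappa=o(T^{1/2}N^{1/4})$.

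In (4) with $N\asymp T$ it therefore suffices that $\epsilon\gg T^{-3/4}$. The timing of the shock can be learned even when the eigenvalue $N\epsilon^2$ of the factor that reveals it tends to zero.

## 7. Choice of the integers

### 7.1. Choosing $r$, $n$ and $q$

The number $r$ is not used, and $n$ only has to be an upper bound for the system order. In step 1 an upper bound for $q$ suffices as well. By (B.3) below, $\hat\Pi$ has $q$ eigenvalues bounded away from zero, and the others are at most of the order of the error bound. Thresholding thus identifies $q$ when this bound tends to zero.

### 7.2. Choosing $f$, $p$ and $K$

Any $f>n$ is admissible. For $f>2n$, state space matrices can be computed from $\hat k_0,\dots,\hat k_{f-1}$ by a standard realization algorithm. If $N$ grows at most polynomially in $T$, one may take $p=\lceil(\log N)^2\rceil$.

The constant $K_\alpha$ depends on the model set but not on $\kappa$. Letting $K\to\infty$ slowly removes this dependence at the price of the factor $K^2$.

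## 8. Conclusions

A panel of size $N\times T$ with strong static factors resolves the fundamentalness problem exactly when $\kappa$ is small relative to $\min\{N,\sqrt{NT}\}$. Projections onto the past need $\kappa$ to be small relative to $\sqrt N$. A constrained two-sided regression closes this gap.

Some questions remain open. For weak static factors our bounds do not match when both $N=o(T)$ and $\kappa\gg\sqrt T$. We give no data driven choice of $K$. Theorem 1 does not cover likelihood estimators that model the idiosyncratic terms, although Theorem 3 does.

## References

Anderson, B.D.O., Deistler, M. (2008). Properties of zero-free transfer function matrices. SICE Journal of Control, Measurement, and System Integration 1, 284–292.

Bauer, D. (n.d.). Using subspace algorithms for the estimation of linear state space models in the context of approximate dynamic factor models. Draft, Bielefeld University.

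Candès, E., Tao, T. (2007). The Dantzig selector: statistical estimation when p is much larger than n. Annals of Statistics 35, 2313–2351.

Chahrour, R., Jurado, K. (2022). Recoverability and expectations-driven fluctuations. Review of Economic Studies 89, 214–239.

de Carvalho, E., Slock, D. (2017). Cramér–Rao bounds for blind multichannel estimation. arXiv:1710.01605.

Fan, J., Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. Journal of the American Statistical Association 117, 909–924.

Forni, M., Gambetti, L., Lippi, M., Sala, L. (2025). Common components structural VARs. RECent Working Paper 159.

Forni, M., Gambetti, L., Sala, L. (2019). Structural VARs and noninvertible macroeconomic models. Journal of Applied Econometrics 34, 221–246.

Forni, M., Giannone, D., Lippi, M., Reichlin, L. (2009). Opening the black box: structural factor models with large cross sections. Econometric Theory 25, 1319–1347.

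Forni, M., Lippi, M. (2023). Estimating singular VARs by means of non-singular approximations. EIEF Working Paper.

Gersing, P. (2024). On the existence of one-sided representations for the generalised dynamic factor model. arXiv:2410.18159.

Gersing, P., Barigozzi, M., Rust, C., Deistler, M. (2023). The canonical decomposition of factor models: weak factors are everywhere. arXiv:2307.10067.

Hannan, E.J., Deistler, M. (1988). The Statistical Theory of Linear Systems. Wiley.

Lam, C., Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. Annals of Statistics 40, 694–726.

Larimore, W.E. (1983). System identification, reduced order filters and modeling via canonical variate analysis. Proceedings of the American Control Conference, 445–451.

Lippi, M., Deistler, M., Anderson, B.D.O. (2023). High-dimensional dynamic factor models: a selective survey and lines of future research. Econometrics and Statistics 26, 3–16.

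Moulines, E., Duhamel, P., Cardoso, J.-F., Mayrargue, S. (1995). Subspace methods for the blind identification of multichannel FIR filters. IEEE Transactions on Signal Processing 43, 516–525.

Naylor, P.A., Lin, X., Khong, A.W.H. (2008). Near-common zeros in blind identification of SIMO acoustic systems. Proceedings of Hands-Free Speech Communication and Microphone Arrays.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. Journal of Econometrics 168, 244–258.

Tong, L., Zhao, Q. (1999). Joint order detection and blind channel estimation by least squares smoothing. IEEE Transactions on Signal Processing 47, 2345–2355.

Tsybakov, A.B. (2009). Introduction to Nonparametric Estimation. Springer.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M., Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. Proceedings of the 33rd International Conference on Machine Learning.

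## Appendix A. Preliminary Lemmas

We write $X\lesssim Y$ for $X\le\bar cY$. The constants $c>0$, $\bar c<\infty$ and $\varrho\in(\rho,1)$ may change from line to line. They depend only on $n,q,M,\rho,f,\alpha$, and never on $N,T,\kappa,K$ or the number of rows of a matrix.

For random quantities, the bounds hold for large $N,T$ on an event of probability at least $1-\alpha$. This event results from a bounded number of applications of Markov's inequality. For a function $g$ put $g^*(z)=g(1/z)'$.

A sequence $(g_j)_{j\ge1}$ is called *geometric of order $m$* if $g_j=GA^{j-1}H$, where $A$ is of size at most $m\times m$ and has spectral radius at most a constant $\rho_1<1$.

**Lemma 1.** *A geometric sequence of order $m$ satisfies $\|g_j\|\lesssim\varrho^j\max_{i\le m}\|g_i\|$, with constants depending only on $m$ and $\rho_1$.*

*Proof.* By the Cayley–Hamilton theorem, $g_j$ is a scalar linear combination of $g_1,\dots,g_m$. The coefficients are entries of the $(j-1)$-th power of the companion matrix of $A$. These companion matrices form a compact set. For $\varrho>\rho_1$ their resolvents are thus uniformly bounded on $|z|=\varrho$, and Cauchy's formula bounds their powers by $\bar c\varrho^j$. ∎

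From now on we choose the static factors such that $\mathbb EF_tF_t'=I_r$ and $\Lambda=\Lambda_N/\sqrt N$ has full column rank. Then $r\le n+q$, $\|\Lambda\|\le M$ and $b=\Lambda^\dagger k$. Since $\|b_j\|\le1$, Lemma 1 gives $\|b_j\|\lesssim\varrho^j$, also without Assumption 3.

**Lemma 2.** *Let $\phi=\phi^*=\sum_j\phi_jz^j$ be real rational, bounded by $\bar c$ on $\varrho\le|z|\le1/\varrho$, with $\phi\ge cI$ on $|z|=1$. Then $\phi=o^*o$, where $o$ and $o^{-1}$ are analytic and uniformly bounded on $|z|\le1/\rho_1$ for a constant $\rho_1<1$.*

*If $\phi_j=GA^{j-1}H$ for $j\ge1$ with $A$ stable, then $o_j=\tilde GA^{j-1}H$ for $j\ge1$ and some $\tilde G$.*

*Proof.* A real rational factor $o$ without poles or zeros in $|z|\le1$ exists by spectral factorization (Hannan and Deistler, 1988, Chapter 1). The maximum principle bounds $o$ and $o^{-1}$ there.

Cauchy's estimate for the derivative of $\phi$ shows that $\phi^{-1}$ is uniformly bounded on an annulus $\rho_1\le|z|\le1/\rho_1$. The identity $o=(o^*)^{-1}\phi$ extends the bounds to $1\le|z|\le1/\rho_1$. Since $(o^*)^{-1}=\sum_{i\ge0}\tilde o_iz^{-i}$, it also gives $o_j=\sum_i\tilde o_i\phi_{i+j}$, which proves the last claim. ∎

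**Lemma 3.** *Let $\beta$ satisfy Assumption 1 and put $\kappa=\kappa(\beta)$.*

*(I) There is a left inverse $\beta^\dagger=\sum_{j\in\mathbb Z}\beta_j^\dagger z^j$ with $\|\beta_j^\dagger\|\lesssim\varrho^{|j|}$.*

*(II) There is a left inverse $\ell=\sum_{j\ge0}\ell_jz^j$ with $\|\ell_j\|\lesssim\kappa\varrho^j$.*

*(III) There is a geometric sequence $h$ of order $n$ with $\|h\|=1$, $\|h_j\|\lesssim\varrho^j$ and $\|(\mathcal T_\beta h)_j\|\lesssim\varrho^j/\kappa$.*

*Proof.* Factor $\beta^*\beta=o^*o$ by Lemma 2. The function $\beta^\dagger=(o^*o)^{-1}\beta^*$ is analytic and uniformly bounded on a fixed annulus. This gives (I).

Let $(A,B,C,D)$ be a minimal realization of $\beta$. For $j\ge1$ the coefficients of $\beta^*\beta$ are $(\sum_i\beta_i'CA^i)A^{j-1}B$. So $o$ has a realization $(A,B,C_o,D_o)$, and $\theta=\beta o^{-1}$ has one with state matrix $A-BD_o^{-1}C_o$. A minimal realization $(A_\theta,B_\theta,C_\theta,D_\theta)$ of $\theta$ therefore has order at most $n$ and spectral radius at most $\rho_1$. Since $\mathcal T_\beta=\mathcal T_\theta\mathcal T_o$, and $\mathcal T_o$ and its inverse are bounded, we have $\kappa(\theta)\asymp\kappa$.

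On the unit circle $\theta$ has orthonormal columns. Splitting its response to $h$ into negative and non-negative times gives

$$\|h\|^2=\|\mathcal T_\theta h\|^2+\sum_{t\ge0}\Big\|C_\theta A_\theta^t\sum_{j\ge1}A_\theta^{j-1}B_\theta h_j\Big\|^2 .$$

Hence $\mathcal T_\theta'\mathcal T_\theta=I-\mathcal R$, where $\mathcal R\ge0$ has its range in the finite-dimensional space $\mathcal G$ of sequences $(B_\theta'(A_\theta')^{j-1}x)_{j\ge1}$. Note also that each operator $\mathcal T_g$ with stable causal $g$ maps geometric sequences to geometric sequences with the same state matrix.

The smallest eigenvalue $\kappa(\theta)^{-2}$ of $I-\mathcal R$ has an eigenvector $h^0\in\mathcal G$. If $\mathcal R=0$, take instead any $h^0$ supported at $j=1$. Let $h$ be $\mathcal T_o^{-1}h^0$ scaled to unit norm. Then $h$ and $\mathcal T_\beta h$ are geometric and $\|\mathcal T_\beta h\|\lesssim1/\kappa$. Lemma 1 gives (III).

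For (II) let $e=(\iota_i,0,0,\dots)$ and $g=\mathcal T_\theta(I-\mathcal R)^{-1}e$. Then $\|g\|\le\kappa(\theta)$ and $\mathcal T_\theta'g=e$. The latter says that $\sum_{j\ge1}g_j'z^{j-1}\theta(z)=\iota_i'$.

Now $(I-\mathcal R)^{-1}e\in e+\mathcal G$, and $\mathcal T_\theta e$ is supported at $j=1$. So $g-\mathcal T_\theta e$ is geometric with norm at most $\kappa(\theta)+1$. Lemma 1 gives $\|g_j\|\lesssim\kappa\varrho^j$. Stacking these rows for $i=1,\dots,q$ and multiplying by $o^{-1}$ yields $\ell$. ∎

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $\langle\cdot,\cdot\rangle$ be an average over a window of length of order $T$. For all $i,j$ and every non-random orthogonal projector $P$ of rank $m$,*

$$\mathbb E\|\langle u_{t+i},u_{t+j}\rangle-\mathbb Eu_{t+i}u_{t+j}'\|_F^2+\mathbb E\|\langle F_{t+i},F_{t+j}\rangle-\mathbb EF_{t+i}F_{t+j}'\|_F^2\lesssim\frac1T,$$

$$\mathbb E\|P\langle\eta_{t+i},F_{t+j}\rangle\|_F^2+\mathbb E\|P(\langle\eta_{t+i},\eta_{t+j}\rangle-\mathbb E\eta_{t+i}\eta_{t+j}')\|_F^2\lesssim\frac m{NT}.$$

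*Moreover, the variance of any stack of consecutive $\eta_t$ has norm $\lesssim1/N$.*

*Proof.* For unit vectors $x,\tilde x$, the centred products $(x'u_{t+i})(\tilde x'u_{t+j})$ are uncorrelated over $t$ and have bounded variance. The same holds if $v$ replaces $u$ in one or both places.

Expand the moving averages and apply Minkowski's inequality. It follows that each sample covariance between coordinates of $F_t$ and $\xi_t^N$, in any orthonormal bases, has variance $\lesssim1/T$. The second display sums $mr$ such variances multiplied by $N^{-1}$ and $mN$ multiplied by $N^{-2}$. The last claim holds because the spectral density of $\xi_t^N$ is uniformly bounded. ∎

In the remainder $\beta=\hat W'k$ and $\nu=T^{-1/2}+N^{-1}$. The number of columns of $\hat W$ is at most $(2n+1)(n+q)$.

**Lemma 5.** *Let Assumptions 1 and 2 hold and $\kappa=\kappa(k)$.*

*(I) $\|(I-\hat W\hat W')\Lambda\|\lesssim\nu$.*

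*(II) Under Assumption 3, $\kappa(\beta)\le2\kappa$.*

*(III) If $\kappa\tau\le c$ for a small enough $c$, then $\kappa(\beta)\lesssim\kappa(1+\kappa\nu)$.*

*In cases (II) and (III), $\beta$ satisfies Assumption 1 with $2M$ in place of $M$.*

*Proof.* (I) Write $\hat G=\Lambda R+\Xi$, with blocks $R_j=\langle F_t,Y_{t-j}\rangle_0\hat U$ and $\Xi_j=\langle\eta_t,Y_{t-j}\rangle_0\hat U$. Let $P_\Lambda$ project onto the column space of $\Lambda$. Lemma 4, with $P=I$ and $P=P_\Lambda$, gives

$$\|\Xi\|\lesssim\nu,\qquad\|P_\Lambda\Xi\|\lesssim\tau,\qquad\|\langle Y_t,Y_t\rangle_0-\Lambda\Lambda'\|\lesssim\nu .$$

As $r\le n+q$, the eigenvalues discarded in step 1 are $\lesssim\nu$. Hence $\|(I-\hat U\hat U')\Lambda\|^2\lesssim\nu$, and therefore

$$\|R_j\hat U'-\mathbb E(F_tF_{t-j}')\Lambda'\|\lesssim\sqrt\nu .$$

Let $x$ be a unit vector. By Lemma 3(I), $x'F_t=\sum_jg_j'\Lambda F_{t-j}$ with $\sum_j\|g_j\|\lesssim1$. Taking the covariance with $x'F_t$ gives

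$$1\lesssim\sup_j\|\Lambda\,\mathbb E(F_{t-j}F_t')x\|.$$

Both halves of this covariance sequence are geometric of order $n$. By Lemma 1 the supremum may be restricted to $|j|\le n$. Thus $\|x'R\|\ge c$, and $R$ has a bounded right inverse $R^\dagger$. The columns of $\hat GR^\dagger=\Lambda+\Xi R^\dagger$ lie in the span of $\hat W$, which proves (I).

(II) By (I) and Assumption 3, $\|\hat W'x\|\ge\|x\|/2$ on the column space of $\Lambda$. This space contains every $(\mathcal T_kh)_j$.

(III) Let $\|h\|=1$ and $s=\mathcal T_bh$, so that $\|s\|\lesssim1$. Put $g_j=\Lambda s_j$ and $\tilde g_j=g_j+\Xi R^\dagger s_j$. Then $g=\mathcal T_kh$ and $\|g\|\ge1/\kappa$. Each $\tilde g_j$ lies in the span of $\hat W$, and $g_j'\Xi=g_j'P_\Lambda\Xi$. So

$$\|\mathcal T_\beta h\|\ge\frac{\sum_j\tilde g_j'g_j}{\|\tilde g\|}\ge\frac{\|g\|(\|g\|-\bar c\tau)}{\|g\|+\bar c\nu}\ge\frac1{2\kappa(1+\bar c\kappa\nu)} .$$

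Finally, (I) gives $\sigma_{\min}(\beta)\ge1/(2M)$ on the unit circle, and $\kappa(\beta)<\infty$ excludes zeros inside it. ∎

Let $Z_t=\beta(L)u_t$, so that $\hat F_t=Z_t+\hat W'\eta_t$. Define $Z_t^+$, $z_t^\circ(a)$ and $\mathcal V^\circ(a)$ as in section 5, with $Z$ in place of $\hat F$. Write $|a_t|^2=\operatorname{tr}\langle a_t,a_t\rangle$. Since $p/\log N\to\infty$, we have $\varrho^p\le\tau$ for large $N$.

**Lemma 6.** *Under Assumptions 1 and 2, simultaneously for all filters $a,\tilde a$,*

$$\big|\langle z_t(a),z_t(\tilde a)\rangle-\langle z_t^\circ(a),z_t^\circ(\tilde a)\rangle\big|\lesssim\tau\|a\|_w\|\tilde a\|_w,$$

$$|\mathcal V(a)-\mathcal V^\circ(a)|\lesssim\tau\|a\|_w,\qquad|z_t(a)-z_t^\circ(a)|^2\lesssim\|a\|_w^2/N .$$

*Proof.* Split $\eta_t=\eta_t^0+\eta_t^1$, where $\eta_t^0$ collects the terms with $v_s$, $s\le T_0$. Only dates after $T_0+p$ occur, and for these $\mathbb E\|\eta_t^0\|^2\lesssim\rho^{2p}\le\tau^2$.

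Condition on $(u_t)_{t\in\mathbb Z}$ and $(v_s)_{s\le T_0}$. Then $\hat W$ and $Z$ are fixed, while the stacked $\hat W'\eta_t^1$ have mean zero and variance of norm $\lesssim1/N$. Also $\|Z_t\|\le\|k(L)u_t\|$. Hence, uniformly in $|i|,|j|\le3p$,

$$\mathbb E|\hat W'\eta_{t+i}|^2\lesssim\frac1N,\qquad\mathbb E\|\langle\hat W'\eta^1_{t+i},Z_{t+j}\rangle\|^2\lesssim\frac1{NT},\qquad\mathbb E|\eta^0_{t+i}|^2\lesssim\tau^2,\qquad\mathbb E|Z_{t+j}|^2\lesssim1 .$$

Sum these bounds with the summable weights $w_i^{-2}$, $w_j^{-2}$ and apply Markov's inequality. Using $\|\langle a_t,b_t\rangle\|\le|a_t||b_t|$ for the remaining products, we obtain

$$\sum_{|i|,|j|\le3p}\frac{\|\langle\hat F_{t+i},\hat F_{t+j}\rangle-\langle Z_{t+i},Z_{t+j}\rangle\|^2}{w_i^2w_j^2}\lesssim\tau^2,\qquad\sum_{|i|\le3p}\frac{|\hat W'\eta_{t+i}|^2}{w_i^2}\lesssim\frac1N .$$

The claims follow from the Cauchy–Schwarz inequality. ∎

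## Appendix B. Proof of the Theorems

### Appendix B.1. Proof of Theorem 1

(I) Let $V=\operatorname{Var}(u_t\mid Y_s,\ s\le t)$ and take $h$ from Lemma 3(III) applied to $k$. For any $g\in\ell^2$,

$$\mathbb E\Big(\sum_jh_j'u_{-j}-\sum_jg_j'Y_{-j}\Big)^2=\|h-\mathcal T_k'g\|^2+\frac{\|g\|^2}N\ge\frac1{1+N\|\mathcal T_kh\|^2}\ge c\mu .$$

The first inequality is Cauchy–Schwarz applied to $1=h'(h-\mathcal T_k'g)+(\mathcal T_kh)'g$.

On the other hand, predicting each $u_{-j}$ from $(Y_s)_{s\le-j}$ gives a root mean square error of at most $\|V\|^{1/2}\sum_j\|h_j\|\lesssim\|V\|^{1/2}$. Gaussian conditional expectations are linear, so $\|V\|\ge c\mu$. This proves (I).

(II) Let $U$ be an orthonormal basis of the column space of $\Lambda$. Put $X_t=U'Y_t$ and $D_0=U'k_0$, and let $\Omega$ be the innovation variance of $X_t$. The other coordinates of $Y$ are independent of $(X,u)$. Thus $V=I-D_0'\Omega^{-1}D_0$, and by (I)

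$$\det(D_0'\Omega^{-1}D_0)\le1-c\mu. \tag{B.1}$$

By Lemma 4 the sample variance of $Y_t$ is $\Lambda\Lambda'+I/N+O_P(T^{-1/2})$. The eigenvalue gap from Assumption 3 gives $\|(I-UU')\hat U_r\|=O_P(T^{-1/2})$. A standard Gaussian $N\times T$ matrix has norm $O_P(\sqrt N+\sqrt T)$, so the sample variance of $\eta_t$ has norm $O_P(1/N)$. Consequently

$$\hat F_t=H(X_t+\zeta_t),\qquad H=\hat H\hat U_r'U,\qquad\zeta_t=(\hat U_r'U)^{-1}\hat U_r'(I-UU')\eta_t,$$

where $\zeta_t$ has sample mean square $O_P(1/(NT))$.

Let $\Gamma\ge I/N$ be the variance of $(X_t',\dots,X_{t-p}')'$. Multiply this vector by $\Gamma^{-1/2}$. Each coordinate then has unit variance. Its spectral density is a non-negative trigonometric polynomial of degree at most $p+n$, divided by $|\det(I-e^{i\omega}A)|^2\asymp1$, where $A$ belongs to a minimal realization of $k$. Such a polynomial is at most $2(p+n)+1$ times its mean, so the density is $\lesssim p$.

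By the Gaussian fourth moment formula and Parseval's identity, each sample covariance of these coordinates has variance $\lesssim p/T$. Their sample variance matrix is thus $I+O_P(p^{3/2}T^{-1/2})$. The stacked $\zeta_t$, multiplied by $\Gamma^{-1/2}$, have mean square $O_P(p/T)$ and do not alter this order.

Since $[I,-\Phi]\Gamma[I,-\Phi]'\ge\Omega$ for every $\Phi$, it follows that $\hat\Omega\ge(1-o_P(\mu))H\Omega H'$, whatever $\hat\Phi$ is.

The product of the $q$ largest singular values is submultiplicative. Apply this to $HD_0=(H\Omega^{1/2})(\Omega^{-1/2}D_0)$ and use (B.1):

$$\det(\hat D'\hat D)=\prod_{i\le q}\lambda_i(\hat\Omega)\ge\frac{1-o_P(\mu)}{1-c\mu}\,\det(D_0'H'HD_0).$$

The last determinant is bounded away from zero with probability tending to one. For orthogonal $Q$ we have $\hat DQ-HD_0=\hat H\hat U_r'(\hat k_0Q-k_0)$. The map $X\mapsto\det(X'X)$ is invariant under $X\mapsto XQ$ and Lipschitz on bounded sets. This proves (II). ∎

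### Appendix B.2. Proof of Theorem 2 and Theorem 4(I)

Throughout $\|\gamma\|\le2$. Since $0\in\mathcal A$, we have $0\le\hat S(\gamma)\le|\gamma'\hat F_t^+|^2\lesssim1$. Hence $d_f(\hat k,k)\lesssim1$. We may therefore assume $\kappa\tau\le c$, so that Lemma 5 holds and Lemma 3 applies to $\beta$.

Markov's inequality and $\|Z_t\|\le\|k(L)u_t\|$ give

$$\sum_jw_j^{-2}|Z_{t+j}|^2\lesssim1,\qquad\sum_{|j|>m}\varrho^{|j|}\big(|u_{t+j}|+|Z_{t+j}|\big)\lesssim\varrho^m\quad(m=p,2p,3p).$$

In particular $|z_t^\circ(a)|\lesssim\|a\|_w$.

Let $E_t$ stack the forecast errors $E_{t,j}=\sum_{l=0}^j\beta_{j-l}u_{t+l}$, $0\le j<f$. Decompose

$$\gamma'Z_t^+=e_t+m_t,\qquad e_t=\gamma'E_t,\qquad m_t=\sum_{j\ge1}\psi_j'u_{t-j},\qquad\|\psi_j\|\lesssim\rho^j .$$

By Lemma 6, the objective in (3) equals, uniformly on $\mathcal A$,

$$|e_t|^2-|z_t^\circ(a)-e_t|^2+2\langle m_t,z_t^\circ(a)\rangle+O(K^2\tau). \tag{B.2}$$

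*Step 1: feasible filters are almost orthogonal to $m_t$.* By Lemma 3(II), $m_t=\sum_{j\ge1}\varphi_j'Z_{t-j}$ with $\|\varphi_j\|\lesssim\kappa(\beta)\varrho^j$. For $a\in\mathcal A$, Lemma 6 gives $\mathcal V^\circ(a)\lesssim K\tau$. Therefore

$$|\langle m_t,z_t^\circ(a)\rangle|\le\|\varphi\|_w\mathcal V^\circ(a)+|z_t^\circ(a)|\sum_{j>p}\|\varphi_j\||Z_{t-j}|\lesssim K\kappa(\beta)\tau .$$

*Step 2: some feasible filter is close to $e_t$.* The sample covariances of $e_t$ with the past are of order $T^{-1/2}$, which may far exceed $\tau$. We remove them in sample.

Let $\pi_t=\sum_{j=1}^{2p}\vartheta_j'u_{t-j}$ be the least squares fit of $e_t$ on $u_{t-1},\dots,u_{t-2p}$. By Lemma 4, the Gram matrix of the regressors is within $\bar cp/\sqrt T$ of the identity, and their sample covariance with $e_t$ has squared norm $\lesssim p/T$. So

$$\sum_j\|\vartheta_j\|^2\lesssim p/T,\qquad|\pi_t|^2\lesssim p/T .$$

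The residual $e_t-\pi_t$ is a filter of $u_{t+j}$, $-2p\le j<f$, whose squared weighted norm is $\lesssim1+p^3/T\lesssim1$. Substituting $u_t=\beta^\dagger(L)Z_t$ gives $e_t-\pi_t=\sum_{j\in\mathbb Z}\bar a_j'Z_{t+j}$. Because $w_{i+j}\le w_iw_j$, Young's inequality and Lemma 3(I) give $\|\bar a\|_w\lesssim1$. Moreover $\|\bar a_j\|\lesssim\varrho^{|j|-2p}$.

Delete the coefficients with $|j|>3p$ and keep the name $\bar a$. Then

$$|z_t^\circ(\bar a)-(e_t-\pi_t)|\lesssim\varrho^p .$$

For $1\le j\le p$, the vector $Z_{t-j}$ differs from a linear function of the regressors by a series of sample norm at most $M\sum_{i>2p}\rho^{i-p}|u_{t-i}|\lesssim\varrho^p$. The residual is exactly orthogonal to the regressors and has sample norm at most $|e_t|\lesssim1$. Hence $\mathcal V^\circ(\bar a)\lesssim\varrho^p\le\tau$.

Lemma 6 now gives $\mathcal V(\bar a)\lesssim\tau$. So $\bar a\in\mathcal A$ for all $K\ge K_\alpha$, where $K_\alpha$ does not depend on $\kappa$. Also $|z_t^\circ(\bar a)-e_t|^2\lesssim p/T+\tau^2$.

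*Step 3: the value of (3).* Put $\delta=K^2\kappa(\beta)\tau+p/T$. Evaluate (B.2) at $\bar a$ and at the maximizer, and use Step 1 for both. With the last bound of Lemma 6 this yields

$$\big|\hat S(\gamma)-|e_t|^2\big|\lesssim\delta,\qquad|z_t(\hat a(\gamma))-e_t|^2\lesssim\delta .$$

By polarization $\|\hat\Sigma-\langle E_t,E_t\rangle\|\lesssim\delta$. By Lemma 4, block $(i,j)$ of $\langle E_t,E_t\rangle$ is within $\bar cT^{-1/2}$ of $\sum_{l=0}^{\min(i,j)}\beta_{i-l}\beta_{j-l}'$. Differencing along the block diagonals leaves $\beta_i\beta_j'$. With $\mathcal B=(\beta_0',\dots,\beta_{f-1}')'$ we get

$$\|\hat\Pi-\mathcal B\mathcal B'\|_F\lesssim T^{-1/2}+\delta. \tag{B.3}$$

*Step 4: conclusion.* For unit $x$ we have $\sum_j\|\beta_jx\|^2\ge(2M)^{-2}$. Lemma 1 and $f>n$ then give $\sigma_{\min}(\mathcal B)\ge c$. Lemma 5.4 of Tu et al. (2016) states that, for matrices of equal size with $q$ columns,

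$$\min_{Q'Q=I_q}\|\hat{\mathcal B}Q-\mathcal B\|_F^2\le\frac{\|\hat{\mathcal B}\hat{\mathcal B}'-\mathcal B\mathcal B'\|_F^2}{2(\sqrt2-1)\,\sigma_{\min}(\mathcal B)^2}.$$

By the definition of $\hat{\mathcal B}$, the norm in the numerator is at most twice the left side of (B.3). Lemma 5(I) gives $\|k_j-\hat W\beta_j\|\lesssim\nu$. Since $p/T\le T^{-1/2}$ and $1/N\lesssim\kappa(\beta)\tau$,

$$d_f(\hat k,k)\lesssim T^{-1/2}+K^2\kappa(\beta)\tau .$$

Lemma 5(II) now gives Theorem 2(I). Lemma 5(III) gives Theorem 4(I), because $\kappa\nu\le\kappa T^{-1/2}+\kappa\tau$ and $\kappa\tau\le c$.

For Theorem 2(II) note that $E_{t,j}-E_{t+1,j-1}=\beta_ju_t$. By Step 3, the stacked vector defining $\hat u_t$ equals $\mathcal Bu_t+\omega_t$, where $\omega_t$ has sample mean square $\lesssim\delta$. If $K^2\kappa\tau$ is small, then $\hat{\mathcal B}^\dagger$ is a bounded left inverse of $\hat{\mathcal B}$. Hence

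$$\hat u_t-Qu_t=\hat{\mathcal B}^\dagger\big(\omega_t+(\mathcal B-\hat{\mathcal B}Q)u_t\big)$$

has sample mean square $\lesssim\delta+(T^{-1/2}+\delta)^2\lesssim\delta$. ∎

### Appendix B.3. Proof of Theorem 3

We use Le Cam's two-point argument (Tsybakov, 2009, Chapter 2). If two laws have Kullback–Leibler divergence at most $1/8$, every test errs with probability at least $3/8$ under one of them. Since $d_f$ is a pseudo-metric, every estimator then has loss at least $d_f(\tilde k,k)/2$ with that probability. Below, $c_1$ is a sufficiently small constant.

*The alternative.* Take $h$ and $\ell$ from Lemma 3 applied to $k$, and put

$$h(z)=\sum_{j\ge1}h_jz^{-j},\qquad g(z)=\sum_{j\ge1}(\mathcal T_kh)_jz^{-j}.$$

Then $g$ is the part of $kh$ with negative powers. For $0<s\le c_1$ define

$$G=I_q+s\,h\,\iota_1',\qquad k^\sharp=kG-s\,g\,\iota_1' .$$

The function $k^\sharp$ is causal, with coefficients $\lesssim\rho^j$. If $k_j=CA^{j-1}B$ and $x=\sum_jA^{j-1}Bh_j$, then $k_j^\sharp=CA^{j-1}(B+sAx\iota_1')$ for $j\ge1$. So $k^\sharp$ has degree at most $n$.

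On a fixed annulus around the unit circle $\|G-I\|\le1/4$. The coefficients of $G^*G$ with positive index are geometric of order $n$. Lemma 2 gives $G^*G=o^*o$, with $o$ of degree at most $n$. Set

$$\tilde k=k^\sharp o^{-1},\qquad\Theta=Go^{-1},\qquad\Delta=-s\,g\,\iota_1'G^{-1}.$$

Then $\Theta$ is unitary on the unit circle, and on a fixed annulus

$$\tilde k=(k+\Delta)\Theta,\qquad\|\Delta(z)\|\lesssim s/\kappa. \tag{B.4}$$

*It belongs to the model set.* The function $\tilde k$ has degree at most $2n$, and it is analytic and uniformly bounded on a fixed disc of radius greater than one. All its coefficients have their columns in the column space of $\Lambda$. For small $c_1$, (B.4) therefore gives Assumption 3 and the lower bound on the unit circle, with $2M$ in place of $M$.

The function $\ell k^\sharp=G-s\,\ell g\,\iota_1'$ is causal. Since $\|\ell\|\|g\|\lesssim1$ on the unit circle, it is within $1/2$ of $I_q$ there, and hence on the whole disc. So $o(\ell k^\sharp)^{-1}\ell$ is a causal left inverse of $\tilde k$ of size $\lesssim\kappa$. Thus $\tilde k$ has no zeros in the disc and $\kappa(\tilde k)\lesssim\kappa$.

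*It is separated from $k$.* Let $\|\cdot\|_2$ be the $L^2$ norm on the unit circle based on the Frobenius norm. For orthogonal $Q$, the function $Q'o$ is causal, so $\|G-Q'o\|_2\ge s\|h\|=s$. As $\|o\|\le2$, we get $\|\Theta Q-I\|_2\ge s/2$. By (B.4),

$$\|\tilde kQ-k\|_2\ge\frac s{2M}-\frac{\bar cs}\kappa\ge\frac s{4M}$$

whenever $\kappa$ exceeds a constant $\kappa_0$. The difference $\tilde kQ-k$ has degree at most $3n<f$. Lemma 1 gives $d_f(\tilde k,k)\ge cs$.

*It cannot be distinguished from $k$.* First let $s=c_1\min(1,\kappa/N)$. By (B.4), the function

$$\phi=I_N+N(kk^*-\tilde k\tilde k^*)$$

is within $1/2$ of $I_N$ on a fixed annulus. Lemma 2, applied to the transpose, gives $\phi=\Psi\Psi^*$ with $\|\Psi_j\|\le\tilde M\tilde\rho^j$. The Gaussian model with transfer function $\tilde k$ and idiosyncratic filter $\Psi$ has the same spectral density as the standard Gaussian model for $k$. The two laws coincide.

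Next let $s=c_1\min(1,\kappa/\sqrt{NT})$ and use the standard Gaussian model for $\tilde k$. A unitary filter preserves Gaussian white noise, so $\tilde k(L)u_t$ has the law of $(k+\Delta)(L)u_t$. Given $(u_t)$, the two samples are then Gaussian with identity variance, and their means differ by $\sqrt N\Delta(L)u_t$. By convexity the divergence is at most $NT\|\Delta\|_2^2/2\lesssim c_1^2$.

The larger of the two values of $s$ yields the lower bound $c\min(1,\kappa\tau)$ for $\kappa>\kappa_0$.

*The remaining terms.* Let $\tilde k=(1+s)k$. Then $d_f(\tilde k,k)\ge cs$ by Lemma 1. For $s=c_1/N$, the function $\phi$ above again makes the laws equal.

For $s=c_1/\sqrt T$ use the standard Gaussian models. The variances of the stacked samples are $I+X$ and $I+(1+s)^2X$, where $X\ge0$ has rank at most $rT$. At most $rT$ generalized eigenvalues differ from one, and all lie in $[1,(1+s)^2]$. So the divergence is $\lesssim Ts^2=c_1^2$.

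This gives the lower bound $c(T^{-1/2}+N^{-1})$, which also covers $\kappa\le\kappa_0$. Choosing the most distant of the alternatives proves the theorem. ∎

### Appendix B.4. Proof of Theorem 4(II)

The terms $T^{-1/2}+\bar\kappa\tau$ follow from Theorem 3 and Example 1. For the last term let $\epsilon=3/\bar\kappa\le1$. Let $U=(U_1,\dots,U_q)\in\mathbb R^{N\times q}$ have orthonormal columns, and draw $g\sim\mathcal N(0,I-UU')$. For $0\le s\le1/2$ consider the standard Gaussian model for

$$k^{s,g}(z)=\Big(U_1\frac{z-s}{1-sz}+\frac{\epsilon g}{\sqrt N}\,\frac{\sqrt{1-s^2}}{1-sz},\ U_2,\dots,U_q\Big).$$

With probability tending to one, $1/2\le\|g\|/\sqrt N\le2$. The identity $-s(z-s)+1-s^2=1-sz$ shows that the constant matrix with rows

$$-sU_1'+\frac{\sqrt{(1-s^2)N}}{\epsilon\|g\|^2}\,g',\qquad U_2',\ \dots,\ U_q'$$

is a left inverse. On this event Assumption 1 holds and $\kappa\le3/\epsilon=\bar\kappa$. Since $\sigma_{\min}(U'k_0^{s,g})=s$, we also have $d_f(k^{s,g},k^{0,\tilde g})\ge s$ for all $g,\tilde g$.

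We compare the mixtures over $g$ for the parameters $s$ and $0$. For each $s$, the process $\tilde u_t=(L-s)(1-sL)^{-1}u_{1,t}$ is standard Gaussian white noise. In terms of it the weak factor is

$$x_t^s=\frac{\sqrt{1-s^2}}{1-sL}\,u_{1,t}=\sqrt{1-s^2}\sum_{j\ge1}s^{j-1}\tilde u_{t+j},\qquad\mathbb E(x_t^s-x_t^0)^2\lesssim s^2 .$$

Condition on $\tilde u$ and the other shocks. The law of $(U'y_t^N)$ then does not depend on $s$. The remaining $N-q$ coordinate series are independent of it and of each other, each with law $\mathcal N(0,\Sigma_s)$, where $\Sigma_s=I_T+\epsilon^2x^s(x^s)'$ and $x^s=(x_1^s,\dots,x_T^s)'$.

Because $\Sigma_s,\Sigma_0\ge I$, the symmetrized divergence of one series satisfies

$$\tfrac12\operatorname{tr}\big[(\Sigma_s-\Sigma_0)\Sigma_0^{-1}(\Sigma_s-\Sigma_0)\Sigma_s^{-1}\big]\le\tfrac12\|\Sigma_s-\Sigma_0\|_F^2 .$$

By convexity, the divergence between the mixtures is at most

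$$N\epsilon^4\,\mathbb E\big[\|x^s-x^0\|^2(\|x^s\|+\|x^0\|)^2\big]\lesssim N\epsilon^4T^2s^2 .$$

This is below $1/8$ for $s=c_1\min\{1,\bar\kappa^2/(T\sqrt N)\}$. An estimator with loss below $s/2$ decides between the mixtures by comparing $\sigma_{\min}(U'\hat k_0)$ with $s/2$. Hence, in some admissible model, its loss is at least $s/2$ with probability at least $3/8-o(1)$, which exceeds $1/3$ for large $N$. ∎
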